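# SMOOTH AND DISCONTINUOUS OPTIMA OVER SPACES OF ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The best uniform approximation from $H^\infty$ to a smooth function on the circle $\mathbf T$ is again smooth [2]. Helton [5] replaced the distance by a general performance function $\Gamma$ and found a test for optimality with two parts:

(i) a flatness condition,

(ii) a winding number condition on the gradient of $\Gamma$.

The test applies to continuous functions, and [5] leaves open whether a continuous optimum exists.

We study this question for $\mathbf C^N$-valued functions, with two aims. The first is to prove that optima are smooth under a condition which requires no convexity. Strictly pseudoconvex, strictly star-shaped sublevel sets are enough. The second is to show that the topological condition which suffices for $N=1$ fails for $N=2$.

Let $H^\infty_N$ be the bounded analytic $\mathbf C^N$-valued functions on the disk $\mathbf D$, and let $\mathfrak A$ be those continuous on $\overline{\mathbf D}$. Throughout, $\Gamma$ is a real $C^\infty$ function on $\mathbf T\times\mathbf C^N$ which tends uniformly to $+\infty$ as $|w|\to\infty$. The problem is to find

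$$\text{(OPT)}\qquad \gamma_0=\inf_{f\in H^\infty_N}\ \operatorname*{ess\,sup}_{\zeta\in\mathbf T}\Gamma(\zeta,f(\zeta)).$$

An *optimum* is an $f$ which attains $\gamma_0$. The *fibers* are the sets $Y_\zeta=\{w:\Gamma(\zeta,w)\le\gamma_0\}$. Write $\partial\Gamma=(\partial\Gamma/\partial w_j)_j$ and $u\cdot v=\sum u_jv_j$. Our hypotheses concern only the level $\gamma_0$.

**(H1)** Where $\Gamma=\gamma_0$ we have $\partial\Gamma\ne0$, and each fiber has strictly pseudoconvex boundary.

**(H2)** Each fiber is polynomially convex.

An *outward field* for $Y_\zeta$ is a $\mathbf C^N$-valued function $V$, holomorphic near $Y_\zeta$, such that

$$\operatorname{Re}\,\partial\Gamma(\zeta,w)\cdot V(w)>0\qquad(w\in\partial Y_\zeta).\tag{1.1}$$

The fiber is *strictly star-shaped* if $V(w)=w-p$ is an outward field for some $p$.

THEOREM 1.1. *Assume* (H1) *and* (H2). *If $Y_{\zeta_0}$ has an outward field, then every optimum is $C^\infty$ up to the boundary near $\zeta_0$. If every fiber has one, then* (OPT) *has a solution in $\mathfrak A$, and every optimum belongs to $C^\infty(\overline{\mathbf D})$.*

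*In particular this conclusion holds if* (H1) *holds and all fibers are strictly star-shaped. In that case* (H2) *is automatic.*

No relation between the fields on different fibers is required. Condition (1.1) says that $\partial\Gamma\cdot V$ is nonzero with argument smaller than $\pi/2$ in modulus. This angle cannot be increased.

THEOREM 1.2. *For $N=2$ there is a $\Gamma$, strictly plurisubharmonic in $w$ and satisfying* (H1) *and* (H2), *with these properties.*

(1) *Every fiber is diffeomorphic to a closed ball.*

(2) *The optimum is unique, and it is discontinuous at exactly two points of $\mathbf T$. Thus* (OPT) *has no solution in $\mathfrak A$.*

(3) *For every $\zeta$ and $\varepsilon>0$ there is a polynomial $V$ such that, on $\partial Y_\zeta$, we have $\partial\Gamma\cdot V\neq0$ and $|\arg(\partial\Gamma\cdot V)|<\pi/2+\varepsilon$.*

Theorem 1.1 comes from a description of the singularities which are possible when there is no outward field.

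THEOREM 1.3. *Assume* (H1) *and* (H2). *Then an optimum exists, and the infimum over $\mathfrak A$ is also $\gamma_0$. For each optimum $f$ there is a closed set $\Sigma\subset\mathbf T$, possibly empty and of upper box dimension less than $1$, with these properties.*

(1) *$f$ is $C^\infty$ on $\overline{\mathbf D}\setminus\Sigma$, and $\Gamma(\zeta,f(\zeta))=\gamma_0$ on $\mathbf T\setminus\Sigma$.*

(2) *There are a continuous $\lambda\ge0$ on $\mathbf T$ with zero set $\Sigma$, and a $G\in\mathfrak A$ with $G(0)=0$, such that $G=\lambda\,\partial\Gamma(\cdot,f)$ on $\mathbf T\setminus\Sigma$.*

(3) *If $\Sigma\neq\emptyset$, there are $c,C>0$ such that $\lambda\le C\operatorname{dist}(\cdot,\Sigma)$ and, for $z\in\mathbf D$ near $\Sigma$,*

$$|G(z)|\ge c(1-|z|),\qquad |f'(z)|\ge c/\operatorname{dist}(z,\Sigma).$$

*The set $\Sigma$ consists exactly of the points where $f$ has no radial limit.*

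For $N=1$ and $\Sigma=\emptyset$, parts (1) and (2) give Helton's conditions (i) and (ii). Here are two applications.

COROLLARY 1.4. *In a bounded, strictly star-shaped, strictly pseudoconvex domain with $C^\infty$ boundary, every nonconstant extremal disk for the Kobayashi–Royden metric or the Lempert function is $C^\infty$ on $\overline{\mathbf D}$ and proper.*

COROLLARY 1.5. *Let $\Gamma$ be strictly plurisubharmonic in $w$. Let $\gamma>\gamma_0$, and suppose $\partial\Gamma\ne0$ where $\Gamma=\gamma$. Among the $f\in H^\infty_N$ with $\Gamma(\cdot,f)\le\gamma$ a.e., the entropy $\int_{\mathbf T}\log(\gamma-\Gamma(\cdot,f))$ attains its maximum. Every maximizer is $C^\infty$ on $\overline{\mathbf D}$.*

For $N=1$, Helton and Marshall [7] proved smoothness of the optimum when the sublevel sets are smooth Jordan domains. Such a domain has an outward field, obtained by approximating $\varphi/\varphi'$ for a Riemann map $\varphi$. For $N>1$ the earlier global smoothness theorems known to us rest on some form of convexity. These include Lempert's theorem [9] on extremal disks in strongly convex domains, and Whittlesey's theorem [15], conjectured in [7], on strictly hypoconvex sublevel sets which deform to balls. Those results also give uniqueness. Theorem 1.1 does not, and we do not assert that it covers all hypoconvex fibers. Without convexity, flatness and dual conditions for (OPT) appear in [6] and [8], and Poletsky [10] obtained Euler–Lagrange equations almost everywhere for extremal disks.

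The proof has three steps. In § 2 we vary $f$ both by adding analytic functions and by composing with self-maps of the disk. This gives a dual weight $\lambda$ against which the local Dirichlet integral of $f$ is integrable. In §§ 3 and 4 we show that the dual function, suitably normalized, vanishes to exactly first order at a singular point. In § 5 an outward field forces the order of vanishing to differ from an even integer by less than $1$, so there is no singular point. The example is in § 6, which can be read independently.

## 2. THE TEST WITHOUT CONTINUITY

We assume (H1) and (H2) in §§ 2–4. Let $\sigma$ be normalized arc length, $P_z$ the Poisson kernel, and $P[\,\cdot\,]$ the Poisson integral. We always write $y=1-|z|$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$. For the classical facts about Hardy spaces see [4]. We often use Smirnov's theorem: a function in the Smirnov class $N^+$ with boundary values in $L^p$ belongs to $H^p$.

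Fix an open ball $U$ containing all the sets $\{w:\Gamma(\zeta,w)\le\gamma_0+1\}$.

LEMMA 2.1. *There is a smooth $\rho$ on $\mathbf T\times\mathbf C^N$ which, on $\mathbf T\times\overline U$, is strictly plurisubharmonic in $w$ and has the sign of $\Gamma-\gamma_0$. Near $\{\Gamma=\gamma_0\}$ it equals $e^{A(\Gamma-\gamma_0)}-1$ for a constant $A>0$.*

*Proof.* By (H1), the function $\rho_1=e^{A(\Gamma-\gamma_0)}-1$ is strictly plurisubharmonic in $w$ on $\{|\rho_1|\le3\delta\}$ if $A$ is large and $\delta$ is small. Take a regularized maximum $\rho_2$ of $\rho_1$ and $\eta|w|^2-2\delta$, with $\eta>0$ small. It has all the required properties, except that strict plurisubharmonicity may fail where $\rho_1\ge3\delta$.

Let $(\zeta_0,w_0)\in\mathbf T\times\overline U$ be such a point. By (H2) there are a polynomial $p$ and an $\varepsilon>0$ such that $u=|p|^2+\varepsilon|w|^2$ exceeds $1$ at $w_0$ and is less than $1$ on $Y_\zeta$ for $\zeta$ near $\zeta_0$. Let $\beta\geq0$ be a bump function at $\zeta_0$ with small support. Let $\vartheta$ be smooth and convex, zero on $(-\infty,1]$, with $\vartheta'>0$ on $(1,\infty)$. Then $\beta(\zeta)\vartheta(u(w))$ is nonnegative and vanishes near $\{\Gamma\le\gamma_0\}$. It is plurisubharmonic in $w$, strictly so near $(\zeta_0,w_0)$. By compactness, it suffices to add to $\rho_2$ a large multiple of a finite sum of these functions. Q.E.D.

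For $f\in H^\infty_N$ and $z\in\overline{\mathbf D}$ define

$$E(z)=\inf_{w\in\mathbf C^N}\int\frac{|f(\zeta)-w|^2}{|\zeta-z|^2}\,d\sigma(\zeta)\in[0,\infty].$$

This is the local Dirichlet integral studied by Richter and Sundberg [11]. For $z\in\mathbf D$ the best $w$ is $f(z)$, and $(1-|z|^2)E(z)=P[|f|^2](z)-|f(z)|^2$.

LEMMA 2.2. (a) *If $\zeta\in\mathbf T$ and $E(\zeta)<\infty$, then $f$ has a radial limit $f(\zeta)$, and*

$$|f(z)-f(\zeta)|^2\le E(\zeta)|z-\zeta|^2/y\qquad(z\in\mathbf D).$$

(b) *For each $M<\infty$ the set $\{E\le M\}\subset\overline{\mathbf D}$ is closed, and the restriction of $f$ to it is continuous.*

(c) *For $z\in\mathbf D$ we have $y|f'(z)|^2\le E(z)$. If $\zeta\in\mathbf T$ and $|z-\zeta|\le2y$, then $E(z)\le9E(\zeta)$.*

*Proof.* (a) Exactly one $w$ makes the integral finite. For this $w$, the function $(f-w)/(z-\zeta)$ is in $H^2$ by Smirnov's theorem, with squared norm $E(\zeta)$. Apply the bound for point evaluations in $H^2$.

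(b) Suppose $z_k\to z$, $E(z_k)\le M$ and $f(z_k)\to w$. Fatou's lemma gives $\int|f-w|^2|\zeta-z|^{-2}d\sigma\le M$. So $E(z)\le M$, and $w=f(z)$ by (a), or by continuity if $z\in\mathbf D$.

(c) Evaluate the $H^2$ function $(f-f(z))/(\cdot-z)$ at $z$. For the second assertion use $|\xi-\zeta|\le3|\xi-z|$ for $\xi\in\mathbf T$. Q.E.D.

The next lemma says that oscillation of $f$ pushes its values into the interior of the fibers.

LEMMA 2.3. *If $f\in H^\infty_N$ has values in $\overline U$, then for $\xi\in\mathbf T$ and $z\in\mathbf D$,*

$$cyE(z)-C|\xi-z|\le P[\rho(\cdot,f)](z)-\rho(\xi,f(z))\le CyE(z)+C|\xi-z|.\tag{2.1}$$

*The constants do not depend on $f$.*

*Proof.* The functions $\rho(\xi,f)-c|f|^2$ and $C|f|^2-\rho(\xi,f)$ are bounded and subharmonic. Hence

$$P[\rho(\xi,f)](z)-\rho(\xi,f(z))\asymp yE(z).$$

With $w=f(z)$ we have

$$\rho(\xi,f(\zeta))-\rho(\zeta,f(\zeta))=\rho(\xi,w)-\rho(\zeta,w)+O(|\xi-\zeta|\,|f(\zeta)-w|).$$

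Integrate against $P_z(\zeta)d\sigma$. The first difference on the right contributes $O(|\xi-z|)$, because the Poisson integral of a smooth function is Lipschitz. Since $|\xi-\zeta|\le|\xi-z|+|\zeta-z|$, the error contributes $O(|\xi-z|+y\sqrt{E(z)})$ by the Schwarz inequality. Finally $y\sqrt E\le\varepsilon yE+|\xi-z|/\varepsilon$ for every $\varepsilon>0$. Q.E.D.

This gives existence. A minimizing sequence $f_k$ eventually has values in $U$, and (2.1) gives $\rho(\xi,f_k(z))\le o(1)+C|\xi-z|$. A normal limit $f$ therefore satisfies $\rho(\xi,f(r\xi))\le C(1-r)$. So $f$ is an optimum, and its dilates show that the infimum over $\mathfrak A$ is $\gamma_0$.

From now on $f$ is any optimum. Put

$$X=\{\zeta\in\mathbf T:E(\zeta)<\infty,\ \rho(\zeta,f(\zeta))=0\},\qquad a(\zeta)=\partial\rho(\zeta,f(\zeta)).$$

By (H1), $|a|\asymp1$ on $X$.

PROPOSITION 2.4. *The set $X$ has full measure. There is a function $\lambda$, positive a.e., such that $\lambda(1+E)\in L^1$, $\lambda a\in H^1_0$, and*

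$$P[\lambda E](z)\le C\int\frac{\lambda(\zeta)}{|\zeta-z|}\,d\sigma(\zeta)\qquad(z\in\mathbf D).\tag{2.2}$$

*Proof.* Let $p$ be analytic near $\overline{\mathbf D}$ with $\operatorname{Re}p>0$, and let $h$ be a $\mathbf C^N$-valued polynomial. With the constants of (2.1), define

$$\Psi_{p,h}=C|p|-cE\operatorname{Re}p+2\operatorname{Re}(a\cdot h)\quad\text{on }X,$$

and $\Psi_{p,h}=-\infty$ on $\mathbf T\setminus X$. This function is upper semicontinuous by Lemma 2.2(b), and it is convex in $(p,h)$. We claim that

$$\max_{\mathbf T}\Psi_{p,h}\ge0.\tag{2.3}$$

For small $t>0$ the function $g_t(z)=f(ze^{-tp(z)})+th(z)$ belongs to $\mathfrak A$ and has values in $U$. By the definition of $\gamma_0$, there is $\xi_t\in\mathbf T$ with $\rho(\xi_t,g_t(\xi_t))\ge0$. Put $z_t=\xi_te^{-tp(\xi_t)}$. Taylor's formula and (2.1) give

$$-2t\operatorname{Re}\,\partial\rho(\xi_t,f(z_t))\cdot h(\xi_t)-O(t^2)\le\rho(\xi_t,f(z_t))\le Ct|p(\xi_t)|-c(1-|z_t|)E(z_t).$$

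Here $1-|z_t|=t\operatorname{Re}p(\xi_t)+O(t^2)$. So $E(z_t)$ is bounded and $\rho(\xi_t,f(z_t))\to0$. Let $\xi_t\to\xi$ along a sequence $t\to0$. By Lemma 2.2(b) we have $f(z_t)\to f(\xi)$, $E(\xi)\le\liminf E(z_t)$ and $\xi\in X$. Division by $t$ gives $\Psi_{p,h}(\xi)\ge0$, proving (2.3).

Next we use the usual minimax argument. Given finitely many $\Psi_i=\Psi_{p_i,h_i}$, let $\mathcal C$ be the set of real vectors $(x_i)$ such that, for some probability measure $\mu$, we have $x_i\le\int\Psi_i\,d\mu$ for all $i$. This set is nonempty and convex. It is closed by weak* compactness and upper semicontinuity. If $0\notin\mathcal C$, separation gives $t_i\ge0$ with $\sum t_i=1$ and $\sup\sum t_i\Psi_i<0$. This contradicts (2.3) and convexity in $(p,h)$. So $0\in\mathcal C$. By compactness again, there is one probability measure $\mu$ with

$$\int\Psi_{p,h}\,d\mu\ge0\quad\text{for all }p,h.$$

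Taking $p=1$ and $h=0$ shows that $\mu(X)=1$ and $\int E\,d\mu<\infty$. Multiplying $h$ by arbitrary complex numbers then gives $\int a\cdot h\,d\mu=0$. By the F. and M. Riesz theorem, $a\mu=G\sigma$ with $G\in H^1_0$. Since $|a|\asymp1$ on $X$, we have $\mu=\lambda\sigma$ and $|G|\asymp\lambda$. Thus $G\not\equiv0$, so $\lambda>0$ a.e. and $X$ has full measure. For (2.2) take $h=0$ and $p(\zeta)=(1+\bar z\zeta)/(1-\bar z\zeta)$. Q.E.D.

In particular, the Poisson integral in (2.1) vanishes for an optimum.

## 3. CONTINUITY OF THE DUAL FUNCTION

Call $\lambda\ge0$ a *dual weight* if $\lambda(1+E)\in L^1$ and $G=\lambda a$ is a nonzero element of $H^1_0$. Then $\log\lambda\in L^1$. We write $\Lambda=P[\lambda]$.

LEMMA 3.1. *If $\lambda$ is a dual weight and $\psi$ is smooth on $\mathbf T\times\mathbf C^N$, then*

$$|\nabla^2P[\lambda\psi(\cdot,f)](z)|\le Cy^{-3/2}P[\lambda\sqrt{1+E}\,](z).\tag{3.1}$$

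*Proof.* Fix $z$ and put $B=y^{-3/2}P[\lambda\sqrt{1+E}\,](z)$. Let $\xi\in\mathbf T$ be nearest to $z$, and let $\psi_0=\psi(\xi,f(z))$. By Lemma 2.2(a),

$$|\psi(\zeta,f(\zeta))-\psi_0|\le Cy^{-1/2}|\zeta-z|\sqrt{1+E(\zeta)}.$$

Therefore

$$\int\lambda\,|\psi(\cdot,f)-\psi_0|\,|\zeta-z|^{-3}d\sigma\le CB.\tag{3.2}$$

The second derivatives of $P_z(\zeta)$ in $z$ are $O(|\zeta-z|^{-3})$. So it suffices to prove $|\nabla^2\Lambda(z)|\le CB$. Since $\Lambda$ is real and harmonic, we need only bound $\Lambda_{\bar z\bar z}$.

Apply (3.2) to $\psi=\partial\rho$, with $a_0=\partial\rho(\xi,f(z))$. The function $P[\lambda a]$ is analytic, so $|a_0||\Lambda_{\bar z\bar z}(z)|\le CB$. Let $c_0=\inf_X|a|$. If $|a_0|\ge c_0/2$, we are done. Otherwise $|a-a_0|\ge c_0/2$ a.e. Then (3.2) gives $\int\lambda|\zeta-z|^{-3}d\sigma\le CB$, which also suffices. Q.E.D.

We recall a fact of Hardy and Littlewood. Suppose $v$ is harmonic and $|\nabla^2v|=O(y^{s-2})$. Then $v=O(y^s)$ if $s<0$, and $v$ lies in the Hölder class $C^s(\overline{\mathbf D})$ if $0<s<1$.

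Put $K=P[\lambda(1+E)]$. The right side of (3.1) is at most $Cy^{-3/2}\sqrt{\Lambda K}$. Call $\lambda$ *tame* if $K=O(y^{-1/4})$.

LEMMA 3.2. *The weight of Proposition* 2.4 *is tame.*

*Proof.* We start with $\Lambda\le K=O(1/y)$. If $\Lambda=O(y^{-b})$ with $b>0$, then (3.1) gives $|\nabla^2\Lambda|=O(y^{-2-b/2})$, so $\Lambda=O(y^{-b/2})$. Two applications give $\Lambda=O(y^{-1/4})$. Hence $\int_I\lambda\,d\sigma\le C|I|^{3/4}$ for all arcs $I$. Summing over dyadic arcs about $z$ bounds the right side of (2.2) by $Cy^{-1/4}$. Q.E.D.

We need a theorem of Chirka [3]. *If an analytic map of $\mathbf D$ is continuous up to an open arc of $\mathbf T$ and sends that arc into a totally real $C^\infty$ submanifold, then it is $C^\infty$ up to the arc.* Its use below, with Webster's observation [14] on conormal bundles, follows [9] and [15]. The function $Q$ is the analog of Lempert's pairing of $f'$ with the dual map.

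PROPOSITION 3.3. *Let $\lambda$ be a tame dual weight.*

(a) *After a change on a null set, $\lambda\in C^{1/4}(\mathbf T)$. Also $G\in C^{1/4}(\overline{\mathbf D})$.*

(b) *$f$ is $C^\infty$ on $\overline{\mathbf D}\setminus Z$, where $Z$ is the null set $\{\lambda=0\}$. On $\mathbf T\setminus Z$ the function $\nu=2\zeta\,a\cdot f'$ satisfies*

$$|\operatorname{Im}\nu|\le C,\qquad cE-C\le\operatorname{Re}\nu\le CE+C.\tag{3.3}$$

(c) *$Q=2z\,G\cdot f'$ belongs to $C^{1/4}(\overline{\mathbf D})$.*

*Proof.* (a) The right side of (3.1) is $O(y^{-7/4})$. So for every smooth $\psi$, the function $\lambda\psi(\cdot,f)$ agrees a.e. with a $C^{1/4}$ function.

(b) Near a point of $\mathbf T\setminus Z$ the weight is bounded below. For $z$ close to such a point, tameness shows that the mean of $E$ over the arc $\{|\zeta-z|\le2y\}$ is $O(y^{-1/4})$. By Lemma 2.2(c), $|f'(z)|=O(y^{-5/8})$. Hence $f$ is continuous up to $\mathbf T\setminus Z$, and $(z,f,G)$ maps $\mathbf T\setminus Z$ into the manifold

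$$\mathcal M=\{(\zeta,w,t\,\partial\rho(\zeta,w)):\ \zeta\in\mathbf T,\ w\in\partial Y_\zeta,\ t>0\}.$$

We check that $\mathcal M$ is totally real. Suppose a vector and $i$ times that vector are both tangent. The vector must have the form $(0,v,v')$ with $\partial\rho\cdot v=0$. Comparing the two expressions for $v'$ gives

$$(is-s')\,\partial\rho+2it\,\rho_{w\bar w}\bar v=0,$$

where the real numbers $s,s'$ are the two variations of $t$. Pairing with $v$ shows that the Levi form vanishes on $v$. So $v=0$, and then $s=s'=0$ and $v'=0$. Chirka's theorem now gives smoothness.

Differentiating $\rho(e^{i\theta},f(e^{i\theta}))=0$ gives $\operatorname{Im}\nu=\rho_\theta(\cdot,f)$. Also

$$\operatorname{Re}\nu(\zeta)=\lim_{r\to1}\frac{-\rho(\zeta,f(r\zeta))}{1-r}.$$

So (3.3) follows from (2.1) and Lemma 2.2(b), (c).

(c) We may assume $Z\ne\emptyset$. On $\mathbf T\setminus Z$ we have $Q=\lambda\nu$, which is integrable by (3.3). Its imaginary part $\lambda\rho_\theta(\cdot,f)$ extends to a $C^{1/4}$ function, by the proof of (a). By Privalov's theorem this is the imaginary part of an analytic $Q_0\in C^{1/4}(\overline{\mathbf D})$.

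The function $W=Q-Q_0$ reflects across $\mathbf T\setminus Z$. Since $f$ and $G$ are bounded, $|W(z)|\le C/\big|1-|z|\big|$ for $|z|<2$. For $z\in\mathbf D$, apply the submean inequality to $|W|^{1/2}$ on the disk about $z$ of radius $\frac12\operatorname{dist}(z,Z)$. This gives $|W(z)|\le C/\operatorname{dist}(z,Z)$, and so

$$\sup_{r<1}|W(r\zeta)|\le C/\operatorname{dist}(\zeta,Z).$$

Now $\lambda\le C\operatorname{dist}(\cdot,Z)^{1/4}$ and $\log\lambda\in L^1$, so $\log\operatorname{dist}(\cdot,Z)\in L^1$. Therefore $W\in N^+$. Its boundary values are real and integrable, so $W\in H^1$ and $W$ is constant. Q.E.D.

## 4. THE SINGULAR SET

A dual weight may vanish where $f$ is smooth. This already happens for $N=1$ when the winding number of $a$ exceeds $1$. We first remove such superfluous zeros, using a standard factorization.

LEMMA 4.1. *Let $S\in H^\infty$ be nonzero, and suppose $|\arg S|\le\beta\pi/2$ a.e. on an open arc $J\ni\zeta_0$, where $0<\beta<1$. Then there are an integer $k\ge0$ and a function $\Phi$, with $\Phi,1/\Phi\in H^p$ for all $p<1/\beta$, such that*

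$$|S(z)|\asymp|z-\zeta_0|^{2k}|\Phi(z)|$$

*near $\zeta_0$, both in $\mathbf D$ and a.e. on $\mathbf T$.*

*Proof.* Let $\Phi=e^\kappa$, where $\kappa$ is analytic and $\operatorname{Im}\kappa=P[1_J\arg S]$. Both $\Phi$ and $1/\Phi$ take values in the sector $|\arg|\le\beta\pi/2$, so they lie in $H^p$ for $p<1/\beta$. The $H^1$ function $S/\Phi$ is nonnegative a.e. on $J$. It therefore extends analytically across $J$ and has even order at $\zeta_0$. Q.E.D.

PROPOSITION 4.2. *There is a dual weight with $\lambda(1+E)\asymp1$ a.e.*

*Proof.* Start with a tame $\lambda$ and fix $\zeta_0\in\mathbf T$. We claim that there is a constant vector $v$ such that, a.e. near $\zeta_0$,

$$|\arg(\nu+a\cdot v)|\le\pi/16,\qquad|\nu+a\cdot v|\asymp1+E.\tag{4.1}$$

If $E(\zeta_0)=\infty$, then $E\to\infty$ at $\zeta_0$ by Lemma 2.2(b), and $v=0$ works by (3.3).

If $E(\zeta_0)<\infty$, then (2.1) along the radius shows that $\zeta_0\in X$. Take $v=L\overline{a(\zeta_0)}/|a(\zeta_0)|^2$ with $L$ large. Where $E>L^2$ we have $\nu+a\cdot v=\operatorname{Re}\nu+O(L)$, and (4.1) follows from (3.3). Where $E\le L^2$, Lemma 2.2(b) gives $|a\cdot v-L|\le1$ sufficiently near $\zeta_0$, and (4.1) again follows from (3.3).

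Put $S=Q+G\cdot v$. This function is bounded by Proposition 3.3, and its boundary values are $\lambda(\nu+a\cdot v)$. Lemma 4.1 with $\beta=1/8$ gives

$$\lambda(1+E)\asymp|S|\asymp|\zeta-\zeta_0|^{2k}|\Phi|\quad\text{a.e. near }\zeta_0.$$

Let $m(z)=(-\zeta_0z)^k(z-\zeta_0)^{-2k}$, so that $m=|\zeta-\zeta_0|^{-2k}$ on $\mathbf T$. Then

$$m\lambda(1+E)\le C|\Phi|+C\lambda(1+E)\quad\text{a.e.}$$

By Smirnov's theorem $mG\in H^1_0$, so $m\lambda$ is a dual weight. It is tame because $\Phi\in L^4$. Proposition 3.3, applied to $m\lambda$, gives $mS\in C^{1/4}(\overline{\mathbf D})$.

On the other hand, $1/\Phi\in H^6$ gives

$$|(mS)(r\zeta_0)|\asymp|\Phi(r\zeta_0)|\ge c(1-r)^{1/6}\qquad(r\to1).$$

A $C^{1/4}$ function with this lower bound cannot vanish at $\zeta_0$. Consequently

$$\lambda(1+E)\asymp|\zeta-\zeta_0|^{2k}\quad\text{a.e. near }\zeta_0.$$

This relation determines $k=k(\zeta_0)$ and shows that $k=0$ at all other nearby points. So $k>0$ at only finitely many points. Multiply $\lambda$ by the corresponding functions $m$. The product is a dual weight by Smirnov's theorem, and it has the required property. Q.E.D.

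Fix this weight. It is tame, so Proposition 3.3 applies to it.

PROPOSITION 4.3. *If $Z\neq\emptyset$, then $\lambda\le C\operatorname{dist}(\cdot,Z)$.*

*Proof.* After a rotation, suppose $\lambda(1)=0$. For $0<\delta<1/2$ put

$$M=\sup_{\mathbf T}\frac{\lambda(\zeta)}{|\zeta-1|+\delta}<\infty.$$

We bound $M$ independently of $\delta$ and of the chosen zero.

Let $\delta\le h\le1/2$ and $|z-1|\le h$. Then $\lambda(\zeta)\le M(|\zeta-z|+2h)$. Since $\lambda\sqrt{1+E}\le C\sqrt\lambda$, inequality (3.1) gives

$$|\nabla^2\Lambda(z)|\le Cy^{-3/2}P[\sqrt\lambda\,](z)\le C\sqrt{Mh}\,y^{-3/2}.$$

Let $\ell$ be the first order Taylor polynomial of $\Lambda$ at $z_0=1-h$. Let $\zeta\in\mathbf T$ with $|\zeta-1|\le h$. At the point $\zeta+s(z_0-\zeta)$ we have $y\ge sh$. Taylor's formula on this segment gives

$$|\lambda(\zeta)-\ell(\zeta)|\le Ch^2\int_0^1s\sqrt{Mh}\,(sh)^{-3/2}ds\le C\sqrt M\,h.$$

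Also $|\nabla\ell|\le C/h$, because $\Lambda$ is bounded. Since $\lambda\geq0$ and $\lambda(1)=0$, for $|\theta|\le h$ we obtain

$$\lambda(e^{i\theta})\le\lambda(e^{i\theta})+\lambda(e^{-i\theta})-2\lambda(1)\le C\sqrt M\,h+C\theta^2/h\le C(\sqrt M+1)h.$$

For $|\theta|\le1/2$ choose $h=\max(|\theta|,\delta)$. On the rest of the circle use the boundedness of $\lambda$. The result is $M\le C(\sqrt M+1)$, so $M\le C$. Let $\delta\to0$. Q.E.D.

*Proof of Theorem* 1.3. Existence and the assertion about $\mathfrak A$ were proved in § 2. Put $\Sigma=Z$. Parts (1) and (2) follow from Proposition 3.3, since $\partial\rho$ is a constant multiple of $\partial\Gamma$ on the level set.

Suppose $\Sigma\ne\emptyset$. By Proposition 4.3 and Smirnov's theorem, the functions $G/(z-\zeta_0)$ with $\zeta_0\in\Sigma$ are uniformly bounded. Thus $|G(z)|\le C\operatorname{dist}(z,\Sigma)$. By (3.3) and Proposition 4.2,

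$$|Q|\ge\lambda(cE-C)\ge c_1-C_1\lambda\quad\text{a.e. on }\mathbf T,$$

with $c_1>0$. Since $Q$ and $\lambda$ are continuous, $|Q|\ge c_1$ on $\Sigma$. Hence $|G||f'|\ge c$ at points of $\mathbf D$ near $\Sigma$. Together with $|f'|\le C/y$, this proves the inequalities in (3).

If $f$ had a radial limit at $\zeta_0\in\Sigma$, it would have a nontangential limit by Lindelöf's theorem. Cauchy's estimate would give $(1-r)f'(r\zeta_0)\to0$, contradicting (3).

Finally, let $I$ be a short arc each of whose points lies within $\delta|I|$ of $\Sigma$, where $\delta<1$. By (3), $|f'(z)|\ge c/y$ when $z/|z|\in I$ and $\delta|I|<y<|I|$. Since $y|f'|^2dA$ is a Carleson measure, $c|I|\log(1/\delta)\le C|I|$. So $\delta$ is bounded below. Every short arc therefore contains a subarc of proportional length which misses $\Sigma$. Repeated subdivision shows that the upper box dimension of $\Sigma$ is less than $1$. Q.E.D.

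## 5. SMOOTH OPTIMA

*Proof of Theorem* 1.1. Take $f,\lambda,G,\Sigma$ from Theorem 1.3, and suppose $\zeta_0\in\Sigma$. By (H2) and the Oka–Weil theorem, we may take the outward field $V$ to be a polynomial. For $\zeta$ near $\zeta_0$ and $w\in\partial Y_\zeta$, the numbers $\partial\Gamma(\zeta,w)\cdot V(w)$ lie in a compact subset of the open right half plane. So Lemma 4.1 applies to $S=G\cdot V(f)$ and gives

$$\lambda\asymp|S|\asymp|\zeta-\zeta_0|^{2k}|\Phi|\quad\text{a.e. near }\zeta_0,\qquad\Phi,1/\Phi\in H^1.$$

If $k=0$, then $1/\lambda$ is integrable near $\zeta_0$. This contradicts $\lambda\le C|\zeta-\zeta_0|$.

If $k\ge1$, then $G/(z-\zeta_0)^2\in H^1$ by Smirnov's theorem. An $H^1$ function is $o(1/y)$, so $|G(r\zeta_0)|=o(1-r)$. This contradicts Theorem 1.3(3).

Hence $\zeta_0\notin\Sigma$, which proves the assertions about outward fields.

It remains to check (H2) for a strictly pseudoconvex fiber $Y$ which is strictly star-shaped, say about $0$. If its polynomial hull $\widehat Y$ were larger, there would be a least $t>1$ with $\widehat Y\subset tY$. Then $\widehat Y\setminus Y$ would contain a point of $\partial(tY)$. The Levi polynomial of $\partial(tY)$ gives a local peak function for $\widehat Y$ at that point. By Rossi's local maximum principle [12], no point of $\widehat Y\setminus Y$ is a local peak point. Q.E.D.

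*Proof of Corollary* 1.4. Let $\Omega$ be the domain, star-shaped about $0$, and let $R$ be a smooth defining function tending to infinity. Let $F$ be extremal either for its derivative at $0$, or for its values at $0$ and $s\in(0,1)$. Put $q=z^2$ in the first case and $q=z(z-s)$ in the second. Write $F=\ell+qf$ with $\ell$ affine, and set

$$\Gamma(\zeta,w)=R(\ell(\zeta)+q(\zeta)w).$$

Then $\Gamma(\cdot,f)\le0$ a.e. If $\gamma_0<0$, some $\widetilde F=\ell+qg$ has boundary values in $t\overline\Omega$ with $t<1$. This set is polynomially convex, so it contains $\widetilde F(\mathbf D)$. For small $\varepsilon>0$, or for $s'<s$ close to $s$, the map

$$\widetilde F(z)+\varepsilon zF'(0),\qquad\text{respectively}\qquad\widetilde F(z)+\frac z{s'}\big(F(s)-\widetilde F(s')\big),$$

sends $\mathbf D$ into $\Omega$ and contradicts extremality. So $\gamma_0=0$ and $f$ is an optimum. The fibers are affine images of $\overline\Omega$. Apply Theorems 1.1 and 1.3(1). Q.E.D.

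*Proof of Corollary* 1.5. The supremum of the entropy, computed with $d\sigma$, is a finite number. Write it as $\log b^2$ with $b>0$. On $\mathbf T\times\mathbf C^{N+1}$ define

$$\widetilde\Gamma(\zeta,w,q)=\Gamma(\zeta,w)+|b+\zeta q|^2.$$

If $(f,q)\in H^\infty_{N+1}$ and $\widetilde\Gamma(\cdot,f,q)\le\gamma$ a.e., Jensen's inequality gives

$$\log b^2\le\int\log|b+\zeta q|^2d\sigma\le\int\log(\gamma-\Gamma(\cdot,f))\,d\sigma.$$

So $f$ is a maximizer. The same inequality shows that the optimal value for $\widetilde\Gamma$ is at least $\gamma$.

Conversely, let $f$ have entropy $\log b^2-\varepsilon$ with $\varepsilon\ge0$. The outer function which is positive at $0$ and has squared modulus $e^\varepsilon(\gamma-\Gamma(\cdot,f))$ has the form $b+zq$. For this $q$ we have $\widetilde\Gamma(\cdot,f,q)\le\gamma+C(e^\varepsilon-1)$. Hence the optimal value is $\gamma$, and the maximizers are exactly the first components of the optima for $\widetilde\Gamma$.

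The function $\widetilde\Gamma$ is strictly plurisubharmonic, and $\partial\widetilde\Gamma\ne0$ at level $\gamma$. Compact sublevel sets of a plurisubharmonic function on the whole space are polynomially convex. So Theorem 1.3 applies, and an optimum exists.

For any optimum put $u=b+zq$. The last component of $G$ is $\lambda\zeta\bar u$. Hence $\lambda|u|^2$ is a positive function in $H^1$, and so is a positive constant. Thus $\lambda$ is bounded below and $\Sigma=\emptyset$. Q.E.D.

## 6. A PROBLEM WITH NO CONTINUOUS OPTIMUM

The covering map of an annulus is extremal and discontinuous. We place an annulus in a domain diffeomorphic to a ball, in such a way that the covering map stays extremal.

**The domain.** Let $0<\delta\le1/8$, to be fixed below. Choose a smooth $\chi$ on $\mathbf R$ such that

- $\chi=-\delta$ on $(-\infty,1/2]$, and $\chi(x)=2x-4$ for $x\ge3/2$;
- $\chi<0$ on $(-\infty,2)$;
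- $\chi(x)+x\ge0$ for $x\ge1/4$, with equality exactly at $x=1$.

Put $M=\max|\chi''|$. For $w\in\mathbf C^2$ write $t=w_1w_2=x+is$, and define

$$v(t)=-2x+Ms^2+\chi(x),\qquad R(w)=|w|^2+v(t),\qquad\Omega=\{R<0\}.$$

The function $v$ is subharmonic and bounded below. So $R$ tends to infinity, and its Levi form dominates the Euclidean metric. Note that $|w|^2\ge2|t|\geq 2x$.

LEMMA 6.1. *Zero is a regular value of $R$, and $\overline\Omega$ is diffeomorphic to a closed ball.*

*Proof.* For $0\le\tau\le1$ let $R_\tau=(1-\tau)R+\tau(|w|^2-4)$. It has the same form $|w|^2+v_\tau(t)$, with $M$ replaced by $(1-\tau)M$ and $\chi$ replaced by $\chi_\tau=(1-\tau)\chi+\tau(2x-4)$. We have $R_\tau(0)<0$.

At a critical point $w\ne0$ we have $|w_1|^2=|w_2|^2=-t\,\partial v_\tau/\partial t$. Hence $t\ne0$ is a critical point of $b_\tau=2|t|+v_\tau$, and $R_\tau(w)=b_\tau(t)$. The derivative of $b_\tau$ in $s$ has the sign of $s$, so $t$ is real. On the negative axis $b_\tau'=-4+2\tau\ne0$. On the positive axis $b_\tau=\chi_\tau$, whose only zero is the simple zero at $2$.

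So $0$ is a regular value of every $R_\tau$. The sets $\{R_\tau\le0\}$ are uniformly bounded and hence mutually diffeomorphic. For $\tau=1$ we get a ball. Q.E.D.

**The disk.** Choose $\alpha>0$ with $2\cosh\pi\alpha=3$, and put

$$\omega(z)=\Big(\frac{1+z}{1-z}\Big)^{i\alpha},\qquad F_0=(\omega,1/\omega).$$

Then $\omega^2$ is a universal covering of the annulus $\mathcal A=\{u:|u|+|u|^{-1}<3\}$. The map $F_0$ is bounded and is discontinuous exactly at $\pm1$. On the rest of $\mathbf T$ we have $R(F_0)=0$.

LEMMA 6.2. *For small $\delta$, the only $F\in H^\infty_2$ with $F(0)=F_0(0)$, $F'(0)=F_0'(0)$ and $R(F)\le0$ a.e. on $\mathbf T$ is $F_0$.*

*Proof.* By the maximum principle $F(\mathbf D)\subset\Omega$. On $\Omega\cap\{x>1/4\}$ we have

$$|w|^2<2x-\chi(x)\le3|t|,$$

so $\Pi(w)=w_1/w_2$ maps this set into $\mathcal A$.

On the *neck* $\Omega\cap\{1/4<x<1/2\}$ we have

$$R\ge-\delta,\qquad |t|>\tfrac14,\qquad|w|^2<2x+\delta\le\min\big(\tfrac98,\tfrac52|t|\big).$$

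Thus on the neck $\Pi$ has bounded derivative and takes values in a fixed compact subset of $\mathcal A$. Give $\mathcal A$ its Poincaré metric of curvature $-4$. On the neck, the pullback of this metric by $\Pi$ is at most $C_0|dw|$, with $C_0$ independent of $\delta$ and $\chi$. Fix $\delta$ so that $\delta^{-1/2}e^{-1}>C_0$.

On $\{z:x(F(z))>1/4\}$ let $m_2$ be the density of the pullback of the Poincaré metric by $\Pi\circ F$. On all of $\mathbf D$ put

$$m_1=\delta^{-1/2}e^{R(F)/\delta}|F'|.$$

Weights of this kind are familiar from Sibony [13]. Where $m_1>0$,

$$\Delta\log m_1\ge\delta^{-1}\Delta R(F)\ge4\delta^{-1}|F'|^2\ge4m_1^2.$$

Define $m=m_1$ where $x(F)<1/2$, and $m=\max(m_1,m_2)$ where $x(F)>1/4$. The definitions agree on the overlap, by the choice of $\delta$. So $m$ is continuous. At each point where it is positive, it is touched from below by a smooth metric of curvature at most $-4$. Ahlfors' lemma [1] says that such an $m$ is at most $(1-|z|^2)^{-1}$.

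Near $0$ write $\Pi\circ F=\omega^2\circ\varphi$, with $\varphi(0)=0$ and $\varphi'(0)=1$. Then

$$\frac{|\varphi'(z)|}{1-|\varphi(z)|^2}=m_2(z)\le\frac1{1-|z|^2}.$$

If $\varphi(z)=z+dz^k+\cdots$ with $d\ne0$ and $k\ge2$, the ratio of the left side to the right is $1+k\operatorname{Re}(dz^{k-1})+O(|z|^k)$. This exceeds $1$ at some points near $0$. Hence $\varphi(z)=z$, and $F_1=\omega^2F_2$ throughout $\mathbf D$.

It follows that $|F|^2=3|t|$ a.e. on $\mathbf T$, where now $t=F_1F_2$. So $R(F)\le0$ gives

$$3|t|-2x+\chi(x)\le0\quad\text{a.e.}$$

Where $x\ge1/4$ this forces $t=1$. Where $x<1/4$ it forces $|t|\le\delta$. Since $t(0)=1$, the first alternative holds on a set of positive measure. Thus $t\equiv1$, so $F_1^2=\omega^2$ and $F=F_0$. Q.E.D.

*Proof of Theorem* 1.2. Put

$$\Gamma(\zeta,w)=R\big(F_0(0)+\zeta F_0'(0)+\zeta^2w\big).$$

By Lemma 6.2, $\gamma_0=0$ and the unique optimum is $(F_0-F_0(0)-zF_0'(0))/z^2$. The fibers are affine images of $\overline\Omega$. Lemma 6.1 and the strict plurisubharmonicity of $R$ give (H1), (H2) and (1), and we have just proved (2).

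For (3) it suffices to work on $\partial\Omega$. The field $V_0=i(w_1,-w_2)$ satisfies

$$\partial R\cdot V_0=i(|w_1|^2-|w_2|^2).$$

Let $b=2|t|+v$. By the proof of Lemma 6.1, $b$ increases with $|s|$ and has no critical point on its zero set. On the real axis it is negative exactly on $(-\delta/4,2)$. So $\{b<0\}$ is a smooth Jordan domain containing $0$. Let $\phi$ map it conformally onto $\mathbf D$, with $\phi(0)=0$. The field $\phi/\phi'$ is an outward normal on the boundary. Approximating $\phi/(t\phi')$ by a polynomial $p$, we obtain

$$\operatorname{Re}\big(t\,p(t)\,\partial b/\partial t\big)>0\quad\text{on }\{b=0\}.$$

Put $V_1(w)=p(t)w$. On $\partial\Omega\cap\{|w_1|=|w_2|\}$ we have $b(t)=0$ and $\partial R\cdot V_1=2tp(t)\,\partial b/\partial t$. Hence $\partial R\cdot(V_0+\eta V_1)$ has positive real part on a fixed neighborhood of this set, for every $\eta>0$. On the rest of $\partial\Omega$, for small $\eta$, it is nonzero with argument within $O(\eta)$ of $\pm\pi/2$. Q.E.D.

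REMARKS. (1) Strictness cannot be dropped from (H1). With $\vartheta$ as in the proof of Lemma 2.1, the convex function $\Gamma=|w_1-\bar\zeta|^2+\vartheta(|w_2|^2)$ has $\gamma_0=1$. Every $(0,g)$ with $\|g\|_\infty\le1$ is an optimum.

(2) Theorems 1.1 and 1.2 leave open the borderline case, in which $\partial\Gamma\cdot V$ is nonzero with nonnegative real part. We also do not know whether, under (H1) and (H2), the absence of a continuous optimum can persist under all small smooth changes of $\Gamma$.
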